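\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\SetKwInput{KwInput}{Input}

\newcommand{\Ha}{\mathcal{H}}
\newcommand{\So}{\mathcal{S}}
\newcommand{\inner}[2]{\langle #1\,,\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\tiw}{\widetilde w}
\DeclareMathOperator{\Gra}{Gra}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{An elementary proof of strong convergence for an inertial inexact
proximal-point algorithm for monotone inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the strong convergence theorem of Alves, Navarro
Caballero, Geremia and Marcavillaca for their inertial inexact proximal-point (PP)
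algorithm. The proof makes no use of the weak topology and quotes only the
projection theorem. It shows that the iterates enter a decreasing family of convex
relaxations of the solution set, which bounds their distance to the limit directly.
The same estimates give the iteration-complexity theorem of these authors, with
constants no larger than theirs, and an error bound for the last iterate.
\\[2mm]
2000 Mathematics Subject Classification: 47H05, 47J25, 90C33.
\end{abstract}

\section{Introduction}\label{sec:int}

Let $T$ be a maximal monotone operator on a real Hilbert space $\Ha$. This note
concerns the \emph{monotone inclusion problem}
\begin{align}\label{eq:prob}
0\in T(x),
\end{align}
whose solution set we denote by $\So$. The \emph{proximal-point} (PP) \emph{method}
for \eqref{eq:prob} converges weakly~\cite{Roc76}, but it can fail to converge
strongly~\cite{Gul91}. Solodov and Svaiter~\cite{SS00} obtained strong convergence
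by following each inexact proximal step with a projection of the starting point
$x_0$ onto the intersection of two half-spaces, a device that goes back to
Haugazeau~\cite{Hau68}.

Alves, Navarro Caballero, Geremia and Marcavillaca~\cite{ANGM24} added two
extrapolation steps to this method, with parameters $\alpha_k$ and $\beta_k$, and
adopted the wider error criterion of~\cite{SS01}. Their method is recalled below as
Algorithm~\ref{alg:main}. Their main result, \cite[Theorem 3.6]{ANGM24}, says that
the sequences $\{x_k\}$ and $\{y_k\}$ it generates converge strongly to the solution
nearest to $x_0$, provided that $\So\neq\emptyset$, the stepsizes are bounded away
from zero, $\{\alpha_k\}$ is bounded and $\sum_k\beta_k^2<+\infty$.

We prove this by the following argument. Put the origin at $x_0$, let $x^*$ be the
solution of least norm and let $d_0=\norm{x^*}$. The set $\So$ is defined by linear
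inequalities, one for each point of the graph of $T$. Relaxing them with a tolerance
$\delta$ gives a closed convex set $\So_\delta$, whose distance $d_\delta$ to the
origin tends to $d_0$ as $\delta\downarrow0$. The error criterion places $x_{k+1}$
in $\So_{\delta_k}$ for some $\delta_k\to0$, and then
\[
\norm{x_{k+1}-x^*}^2\le d_0^2-\norm{x_{k+1}}^2\le d_0^2-d_{\delta_k}^2\to0.
\]

\medskip\noindent
{\bf Main contributions.}
\begin{itemize}
\item[(i)] Theorem~\ref{th:sconv} contains \cite[Theorem 3.6]{ANGM24}, and requires
only $\beta_k\to0$ in place of square summability. Its proof, including
Lemma~\ref{lm:d}, Proposition~\ref{pr:main} and the well-definedness of the
iterates, takes about a page. It involves no weak limits, no subsequences and no
property of enlargements beyond their definition.
\item[(ii)] Theorem~\ref{th:pcom} contains the complexity result
\cite[Theorem 3.7]{ANGM24}. It also bounds $\norm{x_{k+1}-x^*}$ uniformly over all
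admissible choices of inexact steps.
\end{itemize}

\medskip\noindent
{\bf Most related works.}
Methods of this type are usually analyzed through the weak-to-strong principle: if
all weak cluster points of the iterates are solutions, then the iterates converge
strongly. See \cite{BC01}, \cite[Proposition 2.1]{ACS15} and
\cite[Section 4.3]{Com24}. The standard proof of the principle combines weak
sequential compactness, weak lower semicontinuity of the norm and the Kadec--Klee
property; it appears in \cite{ANGM24} and, more recently, in
\cite[Theorem 3.1]{Mad26}. To apply it to \eqref{eq:prob} one also needs the
weak--strong closedness of the graph of $T$ or of its enlargement.

The shortest earlier treatment of inertia known to us is that of B\`ui and
Combettes~\cite[Theorem 4.8 and Remark 4.4(ii)]{BuC20}, for steps that lie exactly
in the graph of $T$. They regard bounded inertia as a perturbation tending to zero,
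and we borrow this observation. Their proof then appeals to the closedness of the
graph and to the weak-to-strong principle. We use neither.

Lemma~\ref{lm:d} rests on the classical fact that bounded projections of a point
onto decreasing convex sets satisfy the Cauchy criterion. Bauschke, Chen and
Wang~\cite{BCW12} apply this fact to the iterates of a method that retains all of
its cuts. Algorithm~\ref{alg:main} retains only two half-spaces, and their
intersections need not be nested, so we apply it to the auxiliary sets $\So_\delta$.
The removal of weak compactness by passing to approximate solutions also has
precedents in proof mining, for the fixed-point theorems of Browder and
Wittmann~\cite{FLP19,Koh11}.

\medskip\noindent
{\bf Organization of the paper.}
Section~\ref{sec:basic} introduces the sets $\So_\delta$. Section~\ref{sec:main}
recalls the algorithm and proves its strong convergence
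(Subsection~\ref{subsec:ca}) and its complexity bounds
(Subsection~\ref{subsec:ic}).

\subsection{General notation}

We write $\inner{\cdot}{\cdot}$ and $\norm{\cdot}$ for the inner product and norm of
$\Ha$; all limits in $\Ha$ are taken in norm. The graph of $T\colon\Ha\tos\Ha$ is
$\Gra T=\{(z,u)\mid u\in T(z)\}$. To say that $T$ is \emph{maximal monotone} is to
say that, for all $y,v\in\Ha$,
\begin{align}\label{eq:max}
v\in T(y)\iff \inner{y-z}{v-u}\ge0\quad\mbox{for all}\;\;(z,u)\in\Gra T.
\end{align}
For $\varepsilon\ge0$, the \emph{enlargement} $T^\varepsilon$ of~\cite{BIS97} is
defined by
\begin{align}\label{eq:enl}
v\in T^\varepsilon(y)\iff \inner{y-z}{v-u}\ge-\varepsilon
\quad\mbox{for all}\;\;(z,u)\in\Gra T.
\end{align}
The point of a nonempty closed convex set $C$ nearest to $x$ is denoted by $P_C(x)$,
and $[k]\coloneqq\{0,\dots,k\}$.

\section{Preliminaries and basic results}\label{sec:basic}

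We work throughout under the two assumptions made on \eqref{eq:prob}
in~\cite{ANGM24}:
\begin{itemize}
\item[A1.] $T$ is maximal monotone.
\item[A2.] $\So\coloneqq T^{-1}(0)\neq\emptyset$.
\end{itemize}

The projection theorem \cite[Theorem 3.16]{BC17} states that a nonempty closed
convex set $C\subset\Ha$ has a unique point $p=P_C(0)$ of least norm, and that every
$z\in C$ satisfies
\begin{align}\label{eq:proj}
\inner{z-p}{p}\ge0,\qquad\mbox{or equivalently,}\qquad
\norm{z-p}^2\le\norm{z}^2-\norm{p}^2.
\end{align}
The two inequalities are equivalent for any $z,p\in\Ha$, by expanding the square.

For $\delta\ge0$, define the \emph{relaxed solution set}
\begin{align}\label{eq:sd}
\So_\delta\coloneqq\big\{x\mid \inner{x-z}{u}\le\delta\,(1+\norm{z}+\norm{u})
\quad\mbox{for all}\;\;(z,u)\in\Gra T\big\}.
\end{align}
These sets are closed and convex, they shrink as $\delta$ decreases, and $\So_0=\So$
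by \eqref{eq:max}. In particular, they are nonempty. Put
\[
p_\delta\coloneqq P_{\So_\delta}(0),\qquad d_\delta\coloneqq\norm{p_\delta}.
\]

\begin{lemma}\label{lm:d}
As $\delta\downarrow0$, we have $d_\delta\uparrow d_0$.
\end{lemma}
\begin{proof}
For $0\le\eta\le\delta$ we have $p_\eta\in\So_\delta$, so \eqref{eq:proj} gives
\[
\norm{p_\eta-p_\delta}^2\le d_\eta^2-d_\delta^2.
\]
Hence, as $\delta\downarrow0$, $d_\delta$ increases to a limit $d\le d_0$, and
$p_\delta$ converges to some $p$ by the Cauchy criterion. Letting
$\delta\downarrow0$ in each inequality of \eqref{eq:sd}, with $x=p_\delta$, shows
that $p\in\So_0$. Thus $d=\norm{p}\ge d_0$.
\end{proof}

\section{The inertial inexact proximal-point algorithm}\label{sec:main}

The method under study is \cite[Algorithm 1]{ANGM24}.

\medskip

\begin{algorithm}[H]
\caption{The inertial inexact PP algorithm of~\cite{ANGM24} for solving
\eqref{eq:prob}}\label{alg:main}
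\KwInput{$x_0=x_{-1}\in\Ha$ and $\sigma\in[0,1)$}
\For{$k=0,1,2,\dots$}{
Pick $\alpha_k,\beta_k\ge0$ and extrapolate:
\[
w_k=x_k+\alpha_k(x_k-x_{k-1}),\qquad \tiw_k=w_k+\beta_k(w_k-x_0).
\]
Pick $\lambda_k>0$ and find $y_k\in\Ha$, $\varepsilon_k\ge0$ and
$v_k\in T^{\varepsilon_k}(y_k)$ with
\begin{equation}\label{eq:err}
\norm{\lambda_kv_k+y_k-\tiw_k}^2+2\lambda_k\varepsilon_k
\le\sigma^2\big(\norm{\lambda_kv_k}^2+\norm{y_k-\tiw_k}^2\big).
\end{equation}
Put $x_{k+1}=P_{H_k\cap W_k}(x_0)$, where
\[
H_k=\{z\mid\inner{z-y_k}{v_k}\le\varepsilon_k\},\qquad
W_k=\{z\mid\inner{z-x_k}{x_0-x_k}\le0\}.
\]
}
\end{algorithm}

\medskip

Two comments prepare the analysis.
\begin{enumerate}[label=(\roman*)]
\item As in~\cite{ANGM24}, the results hold for any triples
$(y_k,v_k,\varepsilon_k)$ that meet the stated conditions, however they are
computed. The exact proximal step at $\tiw_k$ is one such choice.
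\item The algorithm commutes with translations: one may replace $T$ by
$T(\cdot+x_0)$ and subtract $x_0$ from $x_k$, $w_k$, $\tiw_k$ and $y_k$, leaving
$v_k$ and $\varepsilon_k$ unchanged. \emph{We therefore take $x_0=0$ from now on},
and use the notation of Section~\ref{sec:basic} for the translated operator. Thus
$x^*\coloneqq P_\So(x_0)$ has norm $d_0$, the distance from $x_0$ to $\So$.
\end{enumerate}

\subsection{Convergence analysis}\label{subsec:ca}

Proposition~\ref{pr:main} describes a single iteration and needs no further
condition on the parameters. Theorem~\ref{th:sconv} follows by letting $k\to\infty$.
Define
\begin{gather*}
e_k\coloneqq\norm{\tiw_k-x_{k+1}},\qquad
r_k\coloneqq\big(\norm{\lambda_kv_k}^2+\norm{y_k-\tiw_k}^2\big)^{1/2},\\
\delta_k\coloneqq\norm{x_{k+1}-y_k}+(1+\norm{\tiw_k})\norm{v_k}.
\end{gather*}

\begin{proposition}\label{pr:main}
For every $k\ge0$, the iterate $x_{k+1}$ is well-defined, and
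\begin{enumerate}[label=\emph{(\alph*)}]
\item $\norm{x^*-x_k}^2\le d_0^2-\norm{x_k}^2$ \ and \
$\norm{x_{k+1}-x_k}^2\le\norm{x_{k+1}}^2-\norm{x_k}^2$;
\item $(1-\sigma^2)\,r_k\le2e_k$;
\item $x_{k+1}\in\So_{\delta_k}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Taking $z\in\So$ and $u=0$ in \eqref{eq:enl} shows that $\So\subset H_k$. If
also $\So\subset W_k$, then $x_{k+1}$ exists and
$\So\subset H_k\cap W_k\subset W_{k+1}$ by \eqref{eq:proj}. Since $W_0=\Ha$, this
holds for all $k$ by induction. Now, by the equivalence in \eqref{eq:proj}, the two
inequalities say exactly that $x^*\in W_k$ and $x_{k+1}\in W_k$.

(b) Expand the square in \eqref{eq:err}, and then use $x_{k+1}\in H_k$:
\begin{align}\label{eq:key}
(1-\sigma^2)\,r_k^2\le2\lambda_k\big(\inner{\tiw_k-y_k}{v_k}-\varepsilon_k\big)
\le2\inner{\tiw_k-x_{k+1}}{\lambda_kv_k}\le2e_kr_k.
\end{align}

(c) Let $(z,u)\in\Gra T$. By \eqref{eq:key},
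$\varepsilon_k\le\inner{\tiw_k-y_k}{v_k}$, so \eqref{eq:enl} gives
\[
\inner{y_k-z}{u}\le\inner{y_k-z}{v_k}+\varepsilon_k\le\inner{\tiw_k-z}{v_k}.
\]
Therefore
\[
\inner{x_{k+1}-z}{u}
\le\norm{x_{k+1}-y_k}\,\norm{u}+(\norm{\tiw_k}+\norm{z})\,\norm{v_k}
\le\delta_k(1+\norm{z}+\norm{u}).\qedhere
\]
\end{proof}

\begin{theorem}[Strong convergence of Algorithm~\ref{alg:main}]\label{th:sconv}
Suppose that $\lambda_k\ge\underline\lambda>0$ for all $k$, that $\{\alpha_k\}$ is
bounded, and that $\beta_k\to0$ \emph{(}as is the case if
$\sum_k\beta_k^2<+\infty$\emph{)}. Then $x_k\to x^*$ and $y_k\to x^*$ in norm, where
$x^*=P_\So(x_0)$.
\end{theorem}
\begin{proof}
By Proposition~\ref{pr:main}(a), $\norm{x_k}$ is nondecreasing and at most $d_0$,
and hence $x_{k+1}-x_k\to0$. Since
\begin{align}\label{eq:inertia}
\tiw_k-x_{k+1}=\alpha_k(1+\beta_k)(x_k-x_{k-1})+\big[\beta_kx_k-(x_{k+1}-x_k)\big],
\end{align}
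we get $e_k\to0$. Then $r_k\to0$ by Proposition~\ref{pr:main}(b), and so
\begin{align}\label{eq:delta}
\delta_k\le e_k+r_k+(1+d_0+e_k)\,r_k/\underline\lambda\to0.
\end{align}
Items (a) and (c) of Proposition~\ref{pr:main} and Lemma~\ref{lm:d} now yield
\[
\norm{x_{k+1}-x^*}^2\le d_0^2-\norm{x_{k+1}}^2\le d_0^2-d_{\delta_k}^2\to0.
\]
Finally, $\norm{y_k-x_{k+1}}\le\delta_k\to0$.
\end{proof}

The following remarks compare this proof with the earlier ones.
\begin{enumerate}[label=(\roman*)]
\item Items (a) and (b) of Proposition~\ref{pr:main} are known in substance. Item
(a) is the basic property of Haugazeau's construction~\cite{BC01,Hau68,SS00}. The
first inequality in \eqref{eq:key} is from \cite[Lemma 2]{SS01}. Item (b) slightly
sharpens \cite[Proposition 3.1(c)]{ANGM24}; evaluating the cut at $x_{k+1}$ avoids
the formula for $P_{H_k}$ and the separate case $v_k=0$.
\item The change of method lies in item (c) and Lemma~\ref{lm:d}. They replace all
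four facts about weak convergence listed in the introduction, together with the
argument that identifies the weak cluster points. In particular, the lemma uses the
same inequality \eqref{eq:proj} that item (a) already requires.
\item The longest computation in the original proof, the summability estimate
\cite[Proposition 3.4(b)]{ANGM24}, is not needed for convergence. An estimate of
this kind is needed for complexity, and we derive one below from
\eqref{eq:inertia}.
\end{enumerate}

\subsection{Iteration-complexity analysis}\label{subsec:ic}

Here the inertial parameters are as in \cite[Assumption 3.2]{ANGM24}:
\begin{align}\label{eq:ab}
\overline\alpha\coloneqq\sup_{k\ge0}\alpha_k<+\infty,\qquad
\overline s\coloneqq\sum_{k=0}^\infty\beta_k^2<+\infty.
\end{align}
With $\overline\beta\coloneqq\sup_{k\ge0}\beta_k$, set
\[
\Gamma\coloneqq\overline\alpha(1+\overline\beta)+\sqrt{1+\overline s},\qquad
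M\coloneqq1+\frac{2}{1-\sigma^2}
\left(1+\frac{1+(1+\Gamma)d_0}{\underline\lambda}\right).
\]

\begin{theorem}[Iteration-complexity of Algorithm~\ref{alg:main}]\label{th:pcom}
Suppose that $\lambda_k\ge\underline\lambda>0$ for all $k$ and that \eqref{eq:ab}
holds. Let $k\ge0$.
\begin{enumerate}[label=\emph{(\alph*)}]
\item Some $j\in[k]$ satisfies
\[
v_j\in T^{\varepsilon_j}(y_j),\qquad
\norm{v_j}\le\frac{2\,\Gamma d_0}{(1-\sigma^2)\,\underline\lambda\,\sqrt{k+1}},
\qquad
\varepsilon_j\le
\frac{2\sigma^2\,\Gamma^2d_0^2}{(1-\sigma^2)^2\,\underline\lambda\,(k+1)}.
\]
\item We have $\norm{x_{k+1}-x^*}^2\le d_0^2-d_{\tau_k}^2$, where
$\tau_k\coloneqq M\Gamma d_0/\sqrt{k+1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Telescoping in Proposition~\ref{pr:main}(a) gives
$\sum_{i\ge0}\norm{x_{i+1}-x_i}^2\le d_0^2$. Since $x_{i+1}\in W_i$, we have
$\inner{x_{i+1}-x_i}{x_i}\ge0$, and so
\[
\norm{\beta_ix_i-(x_{i+1}-x_i)}^2\le\beta_i^2d_0^2+\norm{x_{i+1}-x_i}^2.
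\]
Apply the triangle inequality in $\ell_2$ to \eqref{eq:inertia}, recalling that
$x_{-1}=x_0$:
\[
\Big(\sum_{i=0}^\infty e_i^2\Big)^{1/2}
\le\overline\alpha(1+\overline\beta)\,d_0+\sqrt{1+\overline s}\;d_0=\Gamma d_0.
\]
Hence $e_j\le\Gamma d_0/\sqrt{k+1}$ for some $j\in[k]$.

(a) Combine Proposition~\ref{pr:main}(b) with $\underline\lambda\norm{v_j}\le r_j$
and $2\underline\lambda\,\varepsilon_j\le\sigma^2r_j^2$, the latter coming from
\eqref{eq:err}.

(b) By \eqref{eq:delta} and Proposition~\ref{pr:main}(b),
$\delta_j\le Me_j\le\tau_k$. Thus $x_{j+1}\in\So_{\tau_k}$ and
$\norm{x_{k+1}}\ge\norm{x_{j+1}}\ge d_{\tau_k}$. The claim follows from
Proposition~\ref{pr:main}(a).
\end{proof}

We close with two remarks on Theorem~\ref{th:pcom}.
\begin{enumerate}[label=(\roman*)]
\item The bounds of \cite[Theorem 3.7]{ANGM24} are those of item (a), with
$\sqrt\Omega$ in place of $\Gamma$ for $v_j$ and $2\Omega$ in place of $\Gamma^2$
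for $\varepsilon_j$, where
\[
\Omega=(1+\overline\alpha)\Big[(1+\overline\beta)
\big[1+\overline\alpha(1+\overline\beta)\big]+\overline s\Big].
\]
Item (a) implies them, because the Cauchy--Schwarz inequality gives
\[
\Gamma^2\le(1+\overline\alpha)
\big[\overline\alpha(1+\overline\beta)^2+1+\overline s\big]
=\Omega-(1+\overline\alpha)\overline\beta\le\Omega.
\]
\item The bound in item (b) tends to zero by Lemma~\ref{lm:d}. It depends only on
$T$, $x_0$, $\sigma$, $\underline\lambda$, $\overline\alpha$, $\overline\beta$ and
$\overline s$, so the convergence is uniform over all runs with these data. Its
speed depends on the problem through the function $\delta\mapsto d_\delta$.
\end{enumerate}

\end{document}
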